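\documentclass[10pt]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\def\real{{\mathbb R}}
\def\zed{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\eps{{\varepsilon}}
\def\ba{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\be{{\boldsymbol e}}
\def\baf{{\boldsymbol f}}
\def\bp{{\boldsymbol p}}
\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bx{{\boldsymbol x}}
\def\bwy{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\bo{{\boldsymbol 0}}
\def\cnv{\operatorname{conv}}
\def\spn{\operatorname{span}}
\def\Vol{\operatorname{Vol}}
\def\vrad{\operatorname{vrad}}
\def\gap{\operatorname{gap}}
\def\tr{\operatorname{tr}}
\def\inter{\operatorname{int}}
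\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title[Empty planks in high dimensions]{Empty planks in high dimensions and coverings of convex shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the widest plank that crosses a convex body in $\real^n$ and avoids $k$ given points depends on the dimension. If the body has width $w$ and contains the points, then there is such a plank of width at least $w/(2+Ckn^{-3/2})$, which is best possible up to the absolute constant $C$. The previous bound was $w/(k-n+2)$. If the $k \geq n$ points may lie anywhere, then there is such a plank of relative width at least $n/(8k)$. This order is exact for balls, cubes and simplices. For general bodies it is exact up to a factor $\log n$, which cannot be removed. The second bound comes from a sharp plank theorem for the shell between two homothetic convex bodies. We also find, up to absolute constants, the largest width, inradius and volume radius of the convex hull of a non-separable family of unit balls.
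\end{abstract}

\maketitle

\section{Introduction and main results}
\label{intro}

Let $M \subset \real^n$ be a convex body, that is, a compact convex set with nonempty interior. For $\bu \in \real^n$ put
$$w_M(\bu) = \max_{\bx \in M} \ip{\bu}{\bx} - \min_{\bx \in M} \ip{\bu}{\bx},$$
and let $w(M)$ be the width of $M$, the minimum of $w_M$ over unit vectors. A plank $\{ \bx : a \leq \ip{\bu}{\bx} \leq b \}$ has width $(b-a)/\|\bu\|$ and relative width $(b-a)/w_M(\bu)$. Given a finite set $S \subset \real^n$, we call the plank \emph{empty} if both of its bounding hyperplanes meet $M$ and its interior misses $S$. Write $H(M,S)$ for the supremum of the widths of the empty planks.

Fukshansky and Hsu observed that $k \geq n$ points in $\real^n$ always lie on $k-n+1$ parallel hyperplanes, and they studied the sets that need this many. They deduced \cite[Proposition~4.1]{FH} that
\begin{equation}
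\label{old}
H(M,S) \geq \frac{w(M)}{k-n+2}
\end{equation}
for every set $S \subset M$ of $k \geq n$ points. In this bound each additional dimension only cancels one point. That cannot be improved for the number of hyperplanes, but the hyperplanes need not be evenly spaced. We therefore ask how much the dimension really helps in finding a wide empty plank. The answer is that it divides the number of points by $n^{3/2}$. Throughout, $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

\begin{thm} \label{main} For every convex body $M \subset \real^n$ and every set $S \subset M$ of $k \geq 1$ points,
$$H(M,S) \geq \frac{w(M)}{2 + C k n^{-3/2}}.$$
Conversely, for all $k > n \geq 1$ there exist a convex body $M \subset \real^n$ and a set $S \subset M$ of $k$ points with
$$H(M,S) \leq \frac{w(M)}{2 + \frac12 k n^{-3/2}}.$$
\end{thm}

\noindent
For instance, $o(n^{3/2})$ points always leave an empty plank of width $(1/2-o(1)) w(M)$. We have not optimized $C$, so~\eqref{old} remains the better estimate in low dimensions.

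The same argument applies to non-separable families. A finite family of balls is non-separable if every hyperplane meeting the convex hull of its union meets one of the balls. By the theorem of Goodman and Goodman~\cite{GG} (see \cite[Theorem~2.4]{BL} for general $n$), a non-separable family of $k$ unit balls lies in a ball of radius $k$. Bezdek and L\'angi \cite[Problem~2]{BL} ask for the largest volume, surface area, inradius and width of the convex hull of a non-separable family of translates of a convex body, and they treat the case of three disks. For balls we obtain all four orders of magnitude, uniformly in $n$ and $k$. By the volume radius or the surface radius of a body we mean the radius of a ball with the same volume or the same surface area.

\begin{cor} \label{nonsep} Let $n \geq 2$, and let $F$ range over the convex hulls of non-separable families of $k$ unit balls in $\real^n$. Each of the maxima of the width, the inradius, the volume radius and the surface radius of $F$ lies between $c(1+kn^{-3/2})$ and $C(1+kn^{-3/2})$.
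\end{cor}

\noindent
The closest earlier result is a theorem of Nazarov \cite[Theorem~5.1]{GW}: the convex hull of a curve of length $L$ in $\real^n$ has inradius at most $CLn^{-3/2}$. A bound of this order for a union of segments issuing from the center of the ball is due to Bezdek and Litvak~\cite{BLit}. Nazarov's theorem applies when the points of $S$ can be joined by a short curve. A set without wide empty planks need not have this property, as a random subset of a disk shows. Our proof replaces the subdivision of the curve with a count of the points in caps, and then follows Nazarov's use of Gaussian measure. Theorem~\ref{main} and Corollary~\ref{nonsep} are proved in Section~\ref{gaps}.

As with Tarski's plank problem, our question has an affine invariant form, and here we also allow the points to leave $M$. Let $\rho(M,S)$ be the supremum of the relative widths of the empty planks, and define
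$$\rho(M,k) := \inf \left\{ \rho(M,S) : S \subset \real^n,\ |S| \leq k \right\}.$$
The argument behind~\eqref{old} gives $\rho(M,k) \geq 1/(k-n+2)$.

\begin{thm} \label{relative} For every convex body $M \subset \real^n$ and every $k \geq n$,
\begin{equation}
\label{rel_bnd}
\frac{n}{8k} \leq \rho(M,k) \leq \frac{C n \log (2n)}{k}.
\end{equation}
Neither bound can be improved by more than a constant factor:
\begin{enumerate}
\item If $M$ is a ball, a cube, a simplex or a cross-polytope, then $\rho(M,k) \leq Cn/k$.
\item For all sufficiently large $n$ there is a centrally symmetric convex body $M \subset \real^n$ such that $\rho(M,k) \geq 1/4$ whenever $k \leq c n \log n$.
\end{enumerate}
\end{thm}

\noindent
Thus, for $\eps \leq 1/8$, the number of points needed to pierce all planks of width $\eps$ across the unit ball has order $n/\eps$. In particular, Theorem~\ref{main} fails by a factor of order $\sqrt{n}$ if the hypothesis $S \subset M$ is dropped.

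The lower bound in~\eqref{rel_bnd} comes from a covering problem in the dual space, which we solve with the exact constant.

\begin{thm} \label{shell} Let $K \subset \real^n$ be a convex body with $\bo$ in its interior, and let $0 < \mu < 1$. Let $\bx_1,\dots,\bx_k \in \real^n$, and let $\eps_1,\dots,\eps_k \in (0,1]$ satisfy
$$\eps_1 + \dots + \eps_k \leq n \mu.$$
Then the shell $K \setminus \inter \left( (1-\mu) K \right)$ contains a point $\bu$ such that
$$|\ip{\bu}{\bx_i}| \notin (1-\eps_i, 1) \quad \text{for all } 1 \leq i \leq k.$$
For every $n$ and $\mu$, this becomes false if $n\mu$ is replaced by a larger number.
\end{thm}

\noindent
To read this as a plank theorem, assign the cost $(b-a)/b$ to an open plank $\{ \bu : a < \ip{\bu}{\bv} < b \}$ with $0 \leq a < b$. If finitely many such planks cover the shell, even with the help of their reflections in the origin, then their total cost exceeds $n\mu$.

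Plank coverings of annuli were considered by A.~Bezdek~\cite{ABez}; see \cite{Amb}, \cite{BP} for recent results on the cube. In those problems, as in the theorems of Bang~\cite{Bang} and Ball~\cite{Ball}, a plank is charged its width or its relative width. One plank containing $K$ then keeps the optimal cost bounded in all dimensions, whereas our cost grows linearly with $n$. We prove Theorem~\ref{shell} in Section~\ref{shells}, by applying a variant of Bang's lemma in the radial isotropic position of Barthe~\cite{Barthe} and Forster~\cite{Forster}. The idea of preparing for Bang's lemma by a change of position goes back to Ball~\cite{Ball}, and it also appears in~\cite{BP}. Theorem~\ref{relative} is proved in Section~\ref{piercing}.
\bigskip

\section{Point-sets with small gaps}
\label{gaps}

Let $B$ be the Euclidean unit ball, $\gamma$ the standard Gaussian measure on $\real^n$, and $\vrad(X) = (\Vol X / \Vol B)^{1/n}$ the volume radius of a measurable set $X$. Since $\Vol X \geq (2\pi)^{n/2} \gamma(X)$ and $\Vol B \leq (2\pi e/n)^{n/2}$, we have
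\begin{equation}
\label{gauss}
\vrad(X) \geq \gamma(X)^{1/n} \sqrt{n/e}.
\end{equation}
We need two classical inequalities. \v{S}id\'ak's inequality~\cite{Sidak} states that the Gaussian measure of an intersection of countably many $\bo$-symmetric planks is at least the product of their measures. The Blaschke--Santal\'o inequality (see~\cite{AGM}) states that $\vrad(X) \vrad(X^\circ) \leq 1$ for an $\bo$-symmetric convex body $X$ and its polar body $X^\circ$.

For a finite set $S$, let $\gap(S)$ be the supremum, over unit vectors $\bu$, of the largest difference between consecutive values of $\ip{\bu}{\cdot}$ on $S$. It is $0$ if $S$ is a single point. In the next two statements, $S \subset \real^n$ is a set of at most $k$ points with $\bo \in S$ and $\gap(S) \leq h$, where $h > 0$. We also fix $q = 0.95$. The first step shows that any convex approximation of $S$ can be improved by adding a few vectors.

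\begin{lem} \label{step} Let $G$ be a compact convex set containing $\bo$, and suppose that $S \subset G + RB$ with $R > 0$. Then there is a set $Z \subset RB$ such that $|Z| \leq 20kh/R$ and
$$S \subset G + \cnv(Z \cup \{\bo\}) + qRB.$$
\end{lem}

\proof
For $\bx \in S$ write $\bx = \bp(\bx) + \bz(\bx)$, where $\bp(\bx)$ is the point of $G$ nearest to $\bx$. Then $\|\bz(\bx)\| \leq R$. Among the vectors $\bz(\bx)$ of norm greater than $qR$, choose a maximal set $Z$ whose pairwise distances are greater than $qR$. Every $\bz(\bx)$ is within $qR$ of $Z \cup \{\bo\}$, which gives the inclusion. To bound $|Z|$, associate with each $\bz \in Z$ the unit vector $\bu = \bz/\|\bz\|$ and the set
$$S_{\bz} = \left\{ \bwy \in S : \ip{\bu}{\bz(\bwy)} \geq 0.9 R \right\}.$$
It is enough to show that these sets are disjoint and that each has more than $R/(20h)$ elements.

Let $\bz = \bz(\bx) \in Z$, and put $f(\bwy) = \ip{\bu}{\bwy - \bp(\bx)}$. Since $\bp(\bx)$ is the nearest point to $\bx$, the function $f$ is nonpositive on $G$. Therefore
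$$f(\bwy) = f(\bp(\bwy)) + \ip{\bu}{\bz(\bwy)} \leq \ip{\bu}{\bz(\bwy)}$$
for all $\bwy \in S$. Let $m$ be the number of points of $S$ with $f \geq 0.9R$, so that $|S_{\bz}| \geq m$. We have $f(\bx) > 0.95R$ and $f(\bo) \leq 0$. List the values of $f$ on $S$ in nonincreasing order, with multiplicity. The $(m+1)$-st value exists and is less than $0.9R$. It is also greater than $0.95R - mh$, because $\gap(S) \leq h$. Hence $m > R/(20h)$.

Now let $\bz, \bz' \in Z$ be distinct, with unit vectors $\bu, \bu'$. The identity
$$\|\bz - \bz'\|^2 = \left( \|\bz\| - \|\bz'\| \right)^2 + \|\bz\| \|\bz'\| \|\bu - \bu'\|^2$$
gives $\|\bu - \bu'\|^2 > q^2 - (1-q)^2 = 0.9$, and so $\|\bu + \bu'\| < \sqrt{3.1} < 1.8$. A point $\bwy \in S_{\bz} \cap S_{\bz'}$ would satisfy $\ip{\bu + \bu'}{\bz(\bwy)} \geq 1.8R$, which is impossible since $\|\bz(\bwy)\| \leq R$.
\endproof

Iterating the lemma produces as many vectors at each scale as subdividing a curve of length $kh$ would. This leads to a volume bound.

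\begin{prop} \label{volume} Let $D = \cnv(S \cup -S)$. For every $r \geq 0$,
$$\vrad(D + rB) \leq C \left( r + k h n^{-3/2} \right).$$
In particular, $w(\cnv S) \leq C k h n^{-3/2}$.
\end{prop}

\proof
Put $L = kh$. Projecting $S$ onto the line through $\bo$ and one of its points shows that $S \subset LB$. Starting from $G = \{\bo\}$, apply Lemma~\ref{step} with $R = L, qL, q^2L, \dots$ in turn. We obtain sets $Z_j \subset q^j L B$, $j \geq 0$, with $|Z_j| \leq 20 q^{-j}$ and
$$S \subset \sum_{j=0}^{m-1} \cnv(Z_j \cup \{\bo\}) + q^m L B$$
for every $m$. Letting $m \to \infty$, we find that for all $\bu \in \real^n$,
\begin{equation}
\label{chain}
\max_{\bx \in D} \ip{\bu}{\bx} \leq \sum_{j \geq 0}\ \max_{\bz \in Z_j \cup \{\bo\}} |\ip{\bu}{\bz}|.
\end{equation}

For $i \in \zed$, let $t_i = q^{-2i}$ if $i \leq 0$ and $t_i = q^{-i/2}$ if $i > 0$. Let $g_i$ be the one-dimensional Gaussian measure of $[-t_i,t_i]$. Then $\log(1/g_i) = O(1+|i|)$ for $i \leq 0$, and $\log(1/g_i) = O(\exp(-q^{-i}/2))$ for $i > 0$. Hence both of the absolute constants
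$$C_1 = \sum_{i \in \zed} q^i t_i, \qquad C_2 = 20 \sum_{i \in \zed} q^{-i} \log (1/g_i)$$
are finite. Choose the integer $J \geq 0$ with $q^{-J} \leq n < q^{-J-1}$, and define
$$\Omega = \left\{ \bu \in \real^n : |\ip{\bu}{\bz}| \leq t_{j-J} \|\bz\| \text{ for all } j \geq 0 \text{ and } \bz \in Z_j \right\}.$$
By \v{S}id\'ak's inequality,
$$\gamma(\Omega) \geq \prod_{j \geq 0} g_{j-J}^{|Z_j|} \geq \exp(-C_2 q^{-J}) \geq e^{-C_2 n}.$$
Since $\int e^{\|\bu\|^2/4} d\gamma = 2^{n/2}$, Markov's inequality provides an absolute constant $C_3$ such that the complement of $C_3 \sqrt{n} B$ has Gaussian measure at most $\frac12 e^{-C_2 n}$. So $\Omega' = \Omega \cap C_3 \sqrt{n} B$ is an $\bo$-symmetric convex body, and $\vrad(\Omega') \geq c \sqrt{n}$ by~\eqref{gauss}.

For $\bu \in \Omega'$ and $\bx \in D + rB$, inequality~\eqref{chain} gives
$$\ip{\bu}{\bx} \leq \sum_{j \geq 0} t_{j-J} q^j L + C_3 r \sqrt{n} \leq \frac{C_1 L}{qn} + C_3 r \sqrt{n} =: s.$$
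Thus $D + rB \subset s (\Omega')^\circ$, and the Blaschke--Santal\'o inequality yields $\vrad(D + rB) \leq s/(c\sqrt{n})$. This is the first assertion. The second follows from the case $r=0$, because $D$ contains the ball $\frac12 w(\cnv S) B$.
\endproof

\proof[Proof of Theorem~\ref{main}]
Translate so that $\bo \in S$, and let $h = H(M,S)$. Fix a unit vector $\bu$. The hyperplanes orthogonal to $\bu$ that support $M$ or contain a point of $S$ all meet $M$, so any two consecutive ones bound an empty plank. It follows that $\gap(S) \leq h$ and $w_M(\bu) \leq 2h + w_{\cnv S}(\bu)$. By Proposition~\ref{volume},
$$w(M) \leq 2h + w(\cnv S) \leq \left( 2 + C k n^{-3/2} \right) h.$$

For the converse, let $m = \lfloor (k-1)/n \rfloor$, so that $m \geq k/(2n)$. With $\be_1,\dots,\be_n$ the standard basis, put
$$S_0 = \left\{ j \be_i : 1 \leq i \leq n,\ 0 \leq j \leq m \right\}, \qquad \Delta = \cnv S_0, \qquad M = \Delta + B.$$
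Enlarge $S_0$ to a set $S \subset \Delta$ of exactly $k$ points. Any two points of $S_0$ are joined by unit steps within $S_0$, so $\gap(S_0) \leq 1$ and $H(M,S) \leq 1$. For a unit vector $\bu$ we have $w_\Delta(\bu) \geq m \max_i |u_i| \geq m/\sqrt{n}$. Hence $w(M) \geq 2 + \frac12 k n^{-3/2}$.
\endproof

\proof[Proof of Corollary~\ref{nonsep}]
A family of unit balls is non-separable exactly when the set $S$ of its centers has $\gap(S) \leq 2$. We may assume $\bo \in S$. Since $F = \cnv S + B$, Proposition~\ref{volume} gives the upper bound for the width and the volume radius, and therefore for the inradius. The orthogonal projection of $S$ onto a hyperplane also has gap at most $2$. By Cauchy's formula, the surface area of $F$ is proportional to the average volume of its hyperplane projections. So Proposition~\ref{volume} in dimension $n-1$ bounds the surface radius.

All four quantities are at least the inradius. Let $m = \lfloor (k-1)/(2n) \rfloor$, take the centers $2j\be_i$ with $|j| \leq m$ and $1 \leq i \leq n$, and place any remaining centers in $B$. The union of the balls is connected, so the family is non-separable. The inradius of its convex hull is at least $1 + 2m/\sqrt{n} \geq \frac13 (1 + kn^{-3/2})$.
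\endproof
\bigskip

\section{Covering convex shells by planks}
\label{shells}

We need two lemmas. The first puts weighted vectors in radial isotropic position after restriction to a subspace. It is a form of the theorem of Barthe~\cite{Barthe} and Forster~\cite{Forster}, and we include a proof since no general position can be assumed here.

\begin{lem} \label{position} Let $\bx_1,\dots,\bx_k \in \real^n$, and let $\eps_1,\dots,\eps_k > 0$ have sum at most $n\mu$. Then there exist $d \geq 1$, a number $\nu \in [0,\mu]$ and an injective linear map $T : \real^d \to \real^n$ such that the vectors $\bwy_i = T^\top \bx_i$ satisfy
$$\sum_{i :\, \bwy_i \neq \bo} \eps_i \frac{\bwy_i \bwy_i^\top}{\|\bwy_i\|^2} = \nu I_d.$$
\end{lem}

\proof
For a subspace $V$, let $W(V)$ be the sum of those $\eps_i$ for which $\bx_i$ is not orthogonal to $V$. Among the nonzero subspaces with $W(V) \leq \mu \dim V$, which include $\real^n$, choose one of least dimension $d$, and put $\nu = W(V)/d$. Identify $V$ isometrically with $\real^d$, replace each $\bx_i$ by its projection onto $V$, and discard the projections that vanish. The remaining weights have sum $\nu d$. By minimality,
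\begin{equation}
\label{stable}
W(U) > \nu \dim U \quad \text{for every subspace } \{\bo\} \neq U \subsetneq \real^d.
\end{equation}

We claim that $\Psi(Q) = \sum_i \eps_i \log \ip{Q\bx_i}{\bx_i}$ attains its infimum over the positive definite $d \times d$ matrices of determinant $1$. Take a minimizing sequence, and write $\lambda_1 \geq \dots \geq \lambda_d$ for the eigenvalues of its term $Q$. After passing to a subsequence, the corresponding orthonormal eigenbases converge to a basis $\baf_1,\dots,\baf_d$. Let $U_j = \spn \{ \baf_1,\dots,\baf_j \}$, and let $j(i)$ be the least $j$ with $\ip{\bx_i}{\baf_j} \neq 0$. Far enough along the sequence,
$$\ip{Q\bx_i}{\bx_i} \geq \tfrac12 \lambda_{j(i)} \ip{\bx_i}{\baf_{j(i)}}^2.$$
Summing by parts and using $\sum_j \log \lambda_j = 0$, we get
$$\Psi(Q) \geq \sum_i \eps_i \log \lambda_{j(i)} - O(1) = \sum_{j=1}^{d-1} \left( W(U_j) - \nu j \right) \log \frac{\lambda_j}{\lambda_{j+1}} - O(1).$$
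The coefficients are positive by~\eqref{stable}, so the ratios $\lambda_j/\lambda_{j+1}$ stay bounded. The sequence therefore lies in a compact set of positive definite matrices, and the claim follows.

Let $Q$ be a minimizer and $T = Q^{1/2}$. For a symmetric matrix $X$ of trace zero, the derivative of $\Psi(T e^{tX} T)$ at $t=0$ vanishes. This says that $\sum_i \eps_i \ip{X\bwy_i}{\bwy_i} / \|\bwy_i\|^2 = 0$. Hence $\sum_i \eps_i \bwy_i \bwy_i^\top / \|\bwy_i\|^2$ is a scalar matrix, and its trace is $\nu d$. Composing $T$ with the inclusion of $V$ in $\real^n$ gives the required map.
\endproof

The second lemma is Bang's lemma~\cite{Bang} for symmetric pairs of planks. We will use the fact that a pair contributes to the sum only when the resulting point lies beyond it.

\begin{lem} \label{bang} Let $\bv_i \in \real^d$ be finitely many unit vectors, let $0 \leq a_i < b_i$, and let $\bu_0 \in \real^d$. There are $\sigma_i \in \{0,\pm 1\}$ such that the point
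$$\bu = \bu_0 + \sum_i \sigma_i (b_i - a_i) \bv_i$$
satisfies $|\ip{\bu}{\bv_i}| \leq a_i$ if $\sigma_i = 0$, and $\sigma_i \ip{\bu}{\bv_i} \geq b_i$ if $\sigma_i \neq 0$.
\end{lem}

\proof
Choose the $\sigma_i$ to maximize $\|\bu\|^2 - \sum_i |\sigma_i| (b_i^2 - a_i^2)$. Changing $\sigma_i$ from $0$ to $\pm 1$ adds $2(b_i - a_i)(\pm \ip{\bu}{\bv_i} - a_i)$ to this quantity. Changing a nonzero $\sigma_i$ to $0$ adds $2(b_i - a_i)(b_i - \sigma_i \ip{\bu}{\bv_i})$. Neither increment can be positive.
\endproof

\proof[Proof of Theorem~\ref{shell}]
Take $T$ and $\bwy_i$ from Lemma~\ref{position}, and let $K' = T^{-1}(K)$. This is a convex body in $\real^d$ with $\bo$ in its interior. Let $\bz$ be a point of its boundary nearest to $\bo$. Then
\begin{equation}
\label{touch}
\left\{ \bu : \|\bu\| \leq \|\bz\| \right\} \subset K' \subset \left\{ \bu : \ip{\bu}{\bz} \leq \|\bz\|^2 \right\}.
\end{equation}
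For the indices with $\bwy_i \neq \bo$, apply Lemma~\ref{bang} with
$$\bv_i = \frac{\bwy_i}{\|\bwy_i\|}, \qquad b_i = \frac{1}{\|\bwy_i\|}, \qquad a_i = (1-\eps_i) b_i, \qquad \bu_0 = (1-\mu) \bz.$$
The resulting point $\bu$ has $|\ip{T\bu}{\bx_i}| = |\ip{\bu}{\bwy_i}| \notin (1-\eps_i,1)$ for these indices, and the same is trivially true when $\bwy_i = \bo$. It remains to show that $T\bu$ lies in the shell.

By Lemma~\ref{bang}, there are $\theta_i \in [0,1]$ with $\sigma_i b_i = \theta_i \ip{\bu}{\bv_i}$. Since $b_i - a_i = \eps_i b_i$, the formula for $\bu$ becomes
$$\bu = (1-\mu) \bz + A \bu, \qquad \text{where } A = \sum_i \theta_i \eps_i \bv_i \bv_i^\top.$$
By Lemma~\ref{position}, the eigenvalues of the symmetric matrix $A$ lie in $[0,\mu]$. So $\bu$ is the image of $\bz$ under the symmetric matrix $(1-\mu)(I_d - A)^{-1}$, whose eigenvalues lie in $[1-\mu,1]$. Consequently
$$\|\bu\| \leq \|\bz\| \qquad \text{and} \qquad \ip{\bu}{\bz} \geq (1-\mu) \|\bz\|^2.$$
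By~\eqref{touch}, $\bu$ belongs to $K'$ but not to the interior of $(1-\mu)K'$. Hence $T\bu$ belongs to $K$ but not to the interior of $(1-\mu)K$.

To see that $n\mu$ cannot be increased, let $K = [-1,1]^n$, $k=n$, $\bx_i = (1-\eta) \be_i$ and $\eps_i = \mu + \eta$, with $\eta > 0$ arbitrarily small. Every point $\bu$ of the shell has a coordinate with $1-\mu \leq |u_i| \leq 1$, and then $1 - \eps_i < |\ip{\bu}{\bx_i}| < 1$.
\endproof

\begin{ex} \label{simplex} If $K$ is a simplex, then the shell is covered by $n+1$ open planks along the facets, each of cost arbitrarily close to $\mu$. So even if the reflected planks are not allowed to help, the bound $n\mu$ cannot be raised above $(n+1)\mu$.
\end{ex}
\bigskip

\section{Piercing planks of given relative width}
\label{piercing}

In this section we translate $M$ so that $\bo \in M$, and we use the norm
$$N(\bu) = \max_{\bx \in M} |\ip{\bu}{\bx}|, \qquad \text{for which} \qquad N(\bu) \leq w_M(\bu) \leq 2 N(\bu).$$
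Our upper bounds come from placing equally spaced points on a few lines.

\begin{lem} \label{lines} Let $Y \subset \real^n$ be a finite set such that for every $\bu$ there is $\bwy \in Y$ with $N(\bu) \leq |\ip{\bu}{\bwy}| \leq 2N(\bu)$. Then $\rho(M,k) \leq 8|Y|/k$ for all $k \geq 1$.
\end{lem}

\proof
Since $\rho(M,k) \leq 1$, we may assume $k > 2|Y|$. Let $m = \lfloor (k-1)/(2|Y|) \rfloor$, so that $m \geq k/(4|Y|)$. The set $S = \{ j\bwy/m : \bwy \in Y,\ j \in \zed,\ |j| \leq m \}$ has at most $k$ points. For $\bu \neq \bo$, the values of $\ip{\bu}{\cdot}$ on $S$ include an arithmetic progression that spans $[-N(\bu),N(\bu)]$ and has step at most $2N(\bu)/m$. Hence $\rho(M,S) \leq 2/m$.
\endproof

The body that requires the logarithm is the unit ball of the trace norm. For $n = d^2$, identify $\real^n$ with the space of $d \times d$ real matrices. Let $K_d$ be the unit ball of the operator norm, and let
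$$M_d = K_d^\circ = \cnv \left\{ \ba \bb^\top : \ba, \bb \in \real^d,\ \|\ba\| = \|\bb\| = 1 \right\}.$$
We show that polytopes with few facets fill very little of $K_d$. The averaging over matrices of rank one is in the spirit of Gordon and Lewis~\cite{GL}.

\begin{lem} \label{facets} Let $n = d^2$. Then $\vrad(K_d) \geq c n^{1/4}$. On the other hand, if $\Pi \subset K_d$ is an intersection of at most $k$ closed half-spaces, then $\vrad(\Pi) \leq 2e(2 + \log k)$.
\end{lem}

\proof
The expected operator norm of a standard Gaussian $d \times d$ matrix is at most $C\sqrt{d}$ (see~\cite{AGM}). So $\gamma(2C\sqrt{d} K_d) \geq 1/2$, and the first assertion follows from~\eqref{gauss}.

For the second, assume $\Vol \Pi > 0$. The function $\bp \mapsto \Vol(\Pi \cap (2\bp - \Pi))$ vanishes outside $\Pi$ and has integral $2^{-n} (\Vol \Pi)^2$. Hence for some $\bp$ the $\bo$-symmetric polytope $\Pi' = (\Pi - \bp) \cap (\bp - \Pi)$ has $\vrad(\Pi') \geq \frac12 \vrad(\Pi)$. We can write
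$$\Pi' = \left\{ \bu : |\ip{\bu}{\baf_i}| \leq 1,\ 1 \leq i \leq k \right\}.$$
Since $\Pi' \subset \frac12 (\Pi - \Pi) \subset K_d$, polarity gives $M_d \subset \cnv \{ \pm \baf_1,\dots,\pm \baf_k \}$. By John's theorem (see~\cite{AGM}), there is a positive definite operator $A$ on $\real^n$ with $AB \subset \Pi' \subset \sqrt{n} AB$. The first inclusion means that $\|A\baf_i\| \leq 1$ for all $i$.

Let $\bwy = \ba \bb^\top / d$, where $\ba, \bb$ are independent and uniformly distributed in $\{\pm 1\}^d$. The $n$ entries of $\bwy$ are uncorrelated, with mean $0$ and variance $1/n$. Since $\bwy \in M_d$, it is a convex combination of the vectors $\pm \baf_i$, and therefore
$$\frac{\tr A}{n} = \E \ip{A\bwy}{\bwy} \leq \E \max_i |\ip{A\baf_i}{\bwy}|.$$
Each $X_i = \ip{A\baf_i}{\bwy}$ is a polynomial of degree two in independent signs, with $\E X_i^2 \leq 1/n$. Bonami's inequality \cite[Theorem~9.21]{OD} states that such polynomials satisfy $(\E |X_i|^p)^{1/p} \leq (p-1) (\E X_i^2)^{1/2}$ for $p \geq 2$. With $p = 2 + \log k$ we get $\E \max_i |X_i| \leq k^{1/p} p/\sqrt{n} \leq ep/\sqrt{n}$. Thus
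$$\vrad(\Pi') \leq \sqrt{n} (\det A)^{1/n} \leq \sqrt{n}\, \frac{\tr A}{n} \leq e(2 + \log k),$$
and the lemma follows.
\endproof

\proof[Proof of Theorem~\ref{relative}]
We start with the lower bound in~\eqref{rel_bnd}. Let $S = \{ \bx_1,\dots,\bx_k \}$, and apply Theorem~\ref{shell} with $K = \{ \bu : N(\bu) \leq 2 \}$, $\mu = 1/2$ and all $\eps_i$ equal to $\eps = n/(2k)$. We obtain $\bu$ with $1 \leq N(\bu) \leq 2$ such that no $|\ip{\bu}{\bx_i}|$ lies in $(1-\eps,1)$. After replacing $\bu$ by $-\bu$ if necessary, $\ip{\bu}{\cdot}$ takes every value in $[0,1]$ on $M$. So the plank $\{ \bx : 1 - \eps \leq \ip{\bu}{\bx} \leq 1 \}$ is empty. Since $w_M(\bu) \leq 4$, its relative width is at least $n/(8k)$.

For the upper bound, choose $\bwy_1,\dots,\bwy_n \in M$ maximizing $|\det(\bwy_1,\dots,\bwy_n)|$. By Cramer's rule, every point of $M$ has coordinates in $[-1,1]$ with respect to this basis. Hence $N(\bu)/n \leq \max_j |\ip{\bu}{\bwy_j}| \leq N(\bu)$ for all $\bu$, and Lemma~\ref{lines} applies with
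$$Y = \left\{ 2^s \bwy_j : 1 \leq j \leq n,\ s = 0,1,\dots,\lceil \log_2 n \rceil \right\}.$$

Next we prove (1), using the affine invariance of $\rho(M,k)$. For the simplex $\cnv\{\bo,\be_1,\dots,\be_n\}$ and the cross-polytope $\cnv\{\pm \be_i\}$ we have $N(\bu) = \max_i |u_i|$, so we can take $Y = \{\be_1,\dots,\be_n\}$. For $B$ we have $N(\bu) = \|\bu\|$, and for $[-1,1]^n$ we have $N(\bu) = \sum_i |u_i|$. Let $\bwy$ have independent standard Gaussian coordinates in the first case and independent standard Cauchy coordinates in the second. Then $\ip{\bu}{\bwy}/N(\bu)$ is standard Gaussian or standard Cauchy, respectively. Hence each of the planks
$$\left\{ \bwy : N(\bu) \leq \ip{\bu}{\bwy} \leq 2N(\bu) \right\}, \qquad \bu \neq \bo,$$
has probability greater than $1/10$. Intersections of two half-spaces in $\real^n$ form a class of VC-dimension $O(n)$. By the $\eps$-net theorem (\cite{HW}; see~\cite{BEHW} for arbitrary probability measures), there is a set $Y$ of $O(n)$ points meeting every member of this class that has probability greater than $1/10$. Lemma~\ref{lines} now gives (1).

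Finally we prove (2), first for $n = d^2$ and $M = M_d$. Let $S = \{ \bx_1,\dots,\bx_k \}$ with $k \leq \frac{1}{20} n \log n$. Split $[0,1)$ into four equal intervals. Divide $\frac12 K_d$ into $4^k$ classes according to the intervals that contain the fractional parts of $\ip{\bu}{\bx_1},\dots,\ip{\bu}{\bx_k}$. Take a class of largest volume, and translate it so that one of its points moves to $\bo$. The translate lies in $K_d$, and on it every $\ip{\bu}{\bx_i}$ is within $1/4$ of an integer. It is therefore covered by the $2^k$ polyhedra obtained by imposing, for each $i$, one of the conditions
$$\ip{\bu}{\bx_i} \leq \tfrac14 \qquad \text{or} \qquad \ip{\bu}{\bx_i} \geq \tfrac34.$$
One of these polyhedra, say $\Pi$, satisfies
$$\vrad(\Pi \cap K_d) \geq \tfrac12 \cdot 8^{-k/n} \vrad(K_d) \geq c n^{1/8}.$$
For large $n$, Lemma~\ref{facets} shows that $\Pi$ is not contained in $K_d$. As $\Pi$ is convex and meets $K_d$, it contains a boundary point $\bu$ of $K_d$. The range of $\ip{\bu}{\cdot}$ on $M_d$ is $[-1,1]$, so $\{ \bx : \frac14 \leq \ip{\bu}{\bx} \leq \frac34 \}$ is an empty plank of relative width $1/4$. For general $n$, take $d = \lfloor \sqrt{n} \rfloor$ and $M = M_d \times [-1,1]^{n-d^2}$, and apply this argument to the projection of $S$ onto the first $d^2$ coordinates.
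\endproof

\begin{rem} Theorem~\ref{relative} also bounds the length of barriers that need not be connected. Let $M$ be the unit ball of a norm on $\real^n$. Suppose that finitely many curves, of total length $\ell$ in this norm, together meet every hyperplane that meets $M$. Cut them into at most $k = \ell/\delta + O(1)$ arcs of length at most $\delta$, where $k \geq n$, and let $S$ consist of the midpoints of the arcs. The middle hyperplane of an empty plank passes within $\delta/2$ of $S$, so $n/(8k) \leq \rho(M,S) \leq \delta/2$. Letting $\delta \to 0$ gives $\ell \geq n/4$. The diagonals of the cross-polytope have $\ell = 2n$, so this order cannot be improved for general norms. In the Euclidean case, Crofton's formula gives only the order $\sqrt{n}$.
\end{rem}
\medskip

We do not know whether such a barrier for the Euclidean ball must have length at least $cn^{3/2}$, as Nazarov's theorem guarantees for a single curve. We also do not know whether the logarithm in~\eqref{rel_bnd} is still needed when $k$ is much larger than $n \log n$.
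\bigskip

\end{document}
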